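# The Approximability of Non-Convex Robust Hypothesis Testing with Sinkhorn Uncertainty Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well the non-convex robust hypothesis testing problem with Sinkhorn uncertainty sets can be solved in polynomial time, over all measurable detectors and with quadratic transport cost. Any weighted average of the two worst-case errors can be minimized to within $\eta$ by $O(\eta^{-2})$ minimum cuts. The number of operations is polynomial in the sample size, the dimension and $1/\eta$, and does not depend on the radius or the regularization. For the maximum of the two errors, the same algorithm attains twice the optimum, plus $\eta$. Our main result is that the factor $2$ cannot be improved for any fixed positive radius and regularization. This holds under the Small-Set Expansion Hypothesis, unless NP has randomized quasi-polynomial algorithms. Under these assumptions, no tractable relaxation has a better worst-case ratio than the CVaR approximation. The proof encodes a graph by secret sharing and uses the Gaussian kernel of the Sinkhorn discrepancy to simulate an erasure channel.

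## I. Introduction

Hypothesis testing asks which of two distributions produced an observation. When the distributions are known only through a few training samples, a test fitted to those samples can be unreliable. Robust testing replaces each distribution by an uncertainty set and judges a detector by its worst-case errors.

This approach goes back to Huber [2]. Later work builds the uncertainty sets from relative entropy [3], [4], the Wasserstein distance [5], the maximum mean discrepancy [6] and the Sinkhorn discrepancy [7]. Tractability usually comes from allowing randomized tests or from replacing the error probability by a convex surrogate [5], [7], [8].

Wang, Gao and Xie [1] took up the problem without either device. They seek the deterministic detector that minimizes the larger of the two worst-case errors over Sinkhorn balls. For random feature detectors, they give a mixed-integer exponential conic program and a conditional value-at-risk (CVaR) approximation. They ask for more scalable algorithms and stronger convex approximations. Both requests depend on how close to the optimum an efficient method can get, which is the question answered here. Our contributions are as follows.

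1. For every prior on the hypotheses, the worst-case Bayes risk can be minimized over all detectors to any additive accuracy in fully polynomial time (Section III-A).
2. For the minimax risk of [1], with optimal value $\vartheta^*$, this gives a detector of risk at most $2\vartheta^*+\eta$ (Section III-B).
3. Under the complexity assumptions above, no constant below $2$ is achievable, for **every fixed** choice of the hyper-parameters (Section IV). The reduction is unconditional and is proved in full.

The algorithm draws on several earlier ideas. Bungert et al. [10] showed that concave functions of perturbation probabilities give submodular functionals, and used this to prove that robust classifiers exist. For norm-bounded attacks, the optimal empirical risk is a matching problem [11]. Representing concave potentials by threshold functions and cuts is standard [12], [13], and our sampler follows the union estimator of Karp, Luby and Madras [14].

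The first step of the lower bound adapts the reductions of Raghavendra, Steurer and Tulsiani [16] and Manurangsi [17], with levels as in Lee's length-control gadgets [18]. Its analysis uses the entropy argument of [19]. The later steps use additive secret sharing [20], the codebook of sparse superposition codes [21], and the truncated second moment method of sparse detection [22]. That concentration of measure obstructs robust classification is known [23]. We know of no earlier polynomial-time scheme for the Sinkhorn Bayes risk, and of no earlier determination of the best ratio for the minimax risk. All proofs not given in the text are in the Appendix.

*Notations.* Logarithms are natural, and $[n]=\{1,\dots,n\}$. We write $\mathrm{KL}$ for relative entropy and $\bar\Phi$ for the standard normal upper tail. The measure of a subset of a finite set or list is its uniform probability.

## II. Problem Setup

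For $k=1,2$, let $x_1^k,\dots,x_n^k\in\mathbb R^d$ be the training samples of hypothesis $H_k$, and let $\mathcal P_k$ be its uncertainty set. A detector is a Borel function $T:\mathbb R^d\to\mathbb R$, and it accepts $H_1$ when $T\ge0$. With $\overline{\mathbb P}_k(E)=\sup_{\mathbb P\in\mathcal P_k}\mathbb P(E)$, its worst-case errors are
$$e_1(T)=\overline{\mathbb P}_1\{T<0\},\qquad e_2(T)=\overline{\mathbb P}_2\{T\ge0\}.$$
The problem posed in [1] is
$$\vartheta^*=\inf_T\mathcal R(T),\qquad \mathcal R(T)=\max\{e_1(T),e_2(T)\}.\tag{1}$$
For a prior $p=(p_1,p_2)$ with positive entries, we also consider
$$\vartheta_p^*=\inf_T\mathcal R_p(T),\qquad \mathcal R_p(T)=p_1e_1(T)+p_2e_2(T).\tag{2}$$
Both problems are non-convex and infinite-dimensional.

### A. Preliminaries on Sinkhorn Uncertainty Sets

We use the cost $\frac12\|x-z\|_2^2$ and a common regularization parameter $\varepsilon>0$. Let $\mathbb Q_x=\mathcal N(x,\varepsilon I_d)$, with density $q_x$. A coupling that sends the $i$th sample to a law $\mathbb P_i$ has entropic transport cost
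$$\frac{\varepsilon}{n}\sum_i\mathrm{KL}(\mathbb P_i\|\mathbb Q_{x_i^k})-\frac{\varepsilon d}{2}\log(2\pi\varepsilon).$$
As in [1], we parametrize the Sinkhorn ball of radius $\rho_k$ by $\bar\rho_k=\rho_k+\frac{\varepsilon d}{2}\log(2\pi\varepsilon)$.

**Assumption 1 (Uncertainty Sets).** For $k=1,2$, we have $r_k:=\bar\rho_k/\varepsilon>0$ and
$$\mathcal P_k=\Big\{\frac1n\sum_i\mathbb P_i:\ \frac1n\sum_i\mathrm{KL}(\mathbb P_i\|\mathbb Q_{x_i^k})\le r_k\Big\}.$$

We use the duality theorem [9, Theorem 1] for indicator functions, with the multiplier rescaled by $\varepsilon$.

**Proposition 1 (Duality [9]).** Let $\psi_\lambda(q)=\lambda\log\big(1+(e^{1/\lambda}-1)q\big)$. For every Borel set $E$,
$$\overline{\mathbb P}_k(E)=\inf_{\lambda>0}\Big\{\lambda r_k+\frac1n\sum_i\psi_\lambda\big(\mathbb Q_{x_i^k}(E)\big)\Big\}.\tag{3}$$

### B. Preliminaries on Complexity

Our algorithm is measured in arithmetic operations. Real arithmetic, elementary functions, $\bar\Phi$, $\bar\Phi^{-1}$ and uniform random numbers have unit cost. The lower bounds concern ordinary randomized Turing machines.

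An instance of $\mathrm{SSE}(\xi,\delta)$ is a rational symmetric stochastic matrix $G$ on a finite set $V$, where $\delta|V|\ge2$ is an integer. Let $v$ be uniform on $V$ and let $v'\sim G(v,\cdot)$. The task is to distinguish two cases.

- **Yes:** some $S\subseteq V$ of measure $\delta$ has $\Pr[v'\notin S\mid v\in S]\le\xi$.
- **No:** every $S\subseteq V$ of measure $\delta$ has $\Pr[v'\in S\mid v\in S]\le\xi$.

**Assumption 2 (Small-Set Expansion Hypothesis [15]).** For every $\xi\in(0,\frac12)$ there is $\delta>0$ such that $\mathrm{SSE}(\xi,\delta)$ is NP-hard.

This hypothesis implies the Unique Games Conjecture [15], a proof of which was recently announced [24]. To our knowledge the hypothesis itself remains open.

## III. Optimization Methodology

We first solve (2) by minimum cuts and then apply the result to (1).

### A. A Minimum-Cut Formulation

Fix $\eta\in(0,1)$ and let $K=\lceil4/\eta\rceil$. Restrict $\lambda=(\lambda_1,\lambda_2)$ to the grid
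$$\lambda_k\in\{j/(Kr_k):j\in[K]\},\qquad k=1,2.$$
The function $\psi_{\lambda_k}$ is a strictly concave increasing bijection of $[0,1]$. Set $\theta_l^k=\psi_{\lambda_k}^{-1}(l/K)$ for $0\le l\le K$. For $l\in[K]$, set
$$\sigma_l^k=\frac1{K(\theta_l^k-\theta_{l-1}^k)},\qquad w_l^k=\theta_l^k(\sigma_l^k-\sigma_{l+1}^k)>0,$$
where $\sigma_{K+1}^k=0$.

Let $\mathcal A_k=\{k\}\times[n]\times[K]$ and $\mathcal A=\mathcal A_1\cup\mathcal A_2$. To each $a=(k,i,l)$ attach a price and a scaled Gaussian density,
$$c_a=p_kw_l^k/n,\qquad g_a=c_a\,q_{x_i^k}/\theta_l^k.$$
For $S\subseteq\mathcal A$, define $g_S^k=\sum_{a\in S\cap\mathcal A_k}g_a$, the detector $T_{\lambda,S}=g_S^1-g_S^2$, and
$$J_\lambda(S)=\sum_kp_k\lambda_kr_k+\sum_{a\notin S}c_a+\int\min\{g_S^1,g_S^2\}\,\mathrm dz.\tag{4}$$

**Proposition 2 (Finite Reformulation).** For all $\lambda$ in the grid and all $S$, we have $\mathcal R_p(T_{\lambda,S})\le J_\lambda(S)+1/K$. Moreover, $\min_{\lambda,S}J_\lambda(S)\le\vartheta_p^*+1/K$.

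The thresholds $\theta_l^k$ can be exponentially small in $Kr_k$. Sampling from the kernels $\mathbb Q_x$ would therefore miss events that matter in (4). We sample from the pairwise overlaps instead:
$$\pi(z)=\frac1{(nK)^2}\sum_{a\in\mathcal A_1,\,b\in\mathcal A_2}\frac{\min\{g_a(z),g_b(z)\}}{Z_{ab}},\qquad Z_{ab}=\int\min\{g_a,g_b\}\,\mathrm dz.$$

**Algorithm 1 (Minimum Cuts for Problem (2)).** Given a failure probability $\alpha\in(0,1)$, let $m=\lceil3n^2K^4\log(2K^24^{nK}/\alpha)\rceil$. For each $\lambda$ in the grid, do the following.

1. Draw $z_1,\dots,z_m$ independently from $\pi$.
2. Build a network with a source, a sink, the nodes $\mathcal A$, and one node for each $z_j$. For $a\in\mathcal A_1$, $b\in\mathcal A_2$ and $j\in[m]$, its arcs and capacities are
$$\text{source}\xrightarrow{\ c_a\ }a\xrightarrow{\ g_a(z_j)/(m\pi(z_j))\ }z_j\xrightarrow{\ g_b(z_j)/(m\pi(z_j))\ }b\xrightarrow{\ c_b\ }\text{sink}.$$
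3. Find a minimum cut. Let $S$ consist of the nodes of $\mathcal A_1$ on the source side and the nodes of $\mathcal A_2$ on the sink side.

Return $T_{\lambda,S}$ for the $\lambda$ that minimizes the cut value plus $\sum_kp_k\lambda_kr_k$.

**Theorem 1 (Polynomial-Time Solution of (2)).** With probability at least $1-\alpha$, Algorithm 1 returns a detector with $\mathcal R_p(T)\le\vartheta_p^*+\eta$. Its number of operations is bounded by a polynomial in $n$, $d$, $1/\eta$ and $\log(1/\alpha)$ that does not depend on $\varepsilon$, the radii, the prior or the sample locations.

The output is a difference of two Gaussian mixtures centered at the training samples, although the comparison is with all Borel detectors.

### B. Approximating the Minimax Risk

For the uniform prior, $\mathcal R_p\le\mathcal R\le2\mathcal R_p$. Running Algorithm 1 with accuracy $\eta/2$ gives the following.

**Corollary 1 (Factor Two).** A detector with $\mathcal R(T)\le2\vartheta^*+\eta$ can be found with probability at least $1-\alpha$ in $\mathrm{poly}(n,d,1/\eta,\log(1/\alpha))$ operations.

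**Remark 1 (CVaR Approximation).** Over unrestricted detectors, the CVaR approximation of [1] minimizes $s$ subject to
$$s\beta_k+\sup_{\mathbb P\in\mathcal P_k}\mathbb E_{\mathbb P}\big[(-1)^kT-\beta_k\big]_+\le0,\qquad\beta_k<0,\quad k=1,2.$$
These constraints imply $\mathcal R(T)\le s$. Conversely, any $\pm1$-valued $T$ is feasible with $\beta_k=-1$ and $s=2\mathcal R(T)$. The optimal value thus lies in $[\vartheta^*,2\vartheta^*]$.

## IV. Limits of Efficient Robust Testing

We now show that the factor $2$ in Corollary 1 and Remark 1 is the best possible.

**Theorem 2 (Factor-Two Gap).** Fix $\varepsilon,\bar\rho>0$ and $\eta\in(0,1)$, and take $\bar\rho_1=\bar\rho_2=\bar\rho$. There are constants $s,\xi>0$ with the following property. For every $\delta$, a randomized algorithm maps an instance of $\mathrm{SSE}(\xi,\delta)$ of size $N$, in time $N^{O(\log N)}$, to two training samples such that, with probability at least $2/3$,
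$$\textbf{Yes}\implies\vartheta^*\le s,\qquad\textbf{No}\implies\vartheta^*\ge(2-\eta)s.$$
If the radius may instead be chosen as $\bar\rho=\Theta(\varepsilon\log N)$, the reduction takes polynomial time, and the two conclusions become $\vartheta^*\le\frac12+\eta$ and $\vartheta^*\ge1-\eta$.

**Corollary 2 (Optimality of Factor Two).** Suppose that Assumption 2 holds and $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(N^{O(\log N)})$. For all fixed $\varepsilon,\bar\rho>0$ and $C\in[1,2)$, there is $\eta>0$ such that no randomized polynomial-time algorithm computes either of the following:

- a number in $[\vartheta^*,C\vartheta^*+\eta]$;
- a detector, evaluable in polynomial time, with $\mathcal R(T)\le C\vartheta^*+\eta$.

If $\bar\rho$ is part of the input, Assumption 2 and $\mathrm{NP}\not\subseteq\mathrm{BPP}$ suffice for the first statement.

The reduction has three steps. Call a graph *$(\eta,t)$-separated* if it has two vertex sets of measure at least $\frac12-\eta$ at distance greater than $t$. Call it *$\eta$-concentrated* if any two vertex sets of measure at least $\eta$ are at distance at most $1$.

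**Step 1: From small sets to bounded-degree graphs.**

**Proposition 3.** For every $\eta\in(0,\frac12)$ and integer $t\ge1$, there are $\xi>0$ and $D$ such that the following holds for every $\delta$. A randomized polynomial-time algorithm maps instances of $\mathrm{SSE}(\xi,\delta)$ to graphs of maximum degree at most $D$. With probability at least $2/3$, the graph is $(\eta,t)$-separated in the Yes case and $\eta$-concentrated in the No case.

**Step 2: From graphs to codes.** A bounded-degree graph need not embed in Euclidean space with small distortion, as expanders show. We avoid this obstacle by representing each vertex by a set of words of constant length over a large alphabet.

**Proposition 4.** For all $D$ and $t$ there is an integer $\kappa$ with the following property. Given a graph on $U$ of maximum degree at most $D$, one can construct in polynomial time an alphabet $\Sigma$ and nonempty sets $C_u\subseteq\Sigma^\kappa$, $u\in U$, of equal size, such that:

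(a) if $u,u'$ are equal or adjacent, some bijection $C_u\to C_{u'}$ changes at most one position of each word;

(b) if $u,u'$ are at distance greater than $t$, every word of $C_u$ differs from every word of $C_{u'}$ in more than $t$ positions.

**Step 3: From codes to Gaussian kernels.** We represent a symbol by a spike in one of $M$ coordinates reserved for it, with height slightly above $\sqrt{2\log M}$. The spike is usually visible through the noise. With a probability that does not depend on the alphabet size, it falls below the largest noise coordinates and the symbol is lost. An adversary with a bounded entropy budget can therefore erase a bounded number of symbols.

**Proposition 5.** Let $\varepsilon=1$. For all $\eta\in(0,\frac12)$, $t$ and $D$, there is $r_0$ such that the following holds for every $r\ge r_0$. Given a graph on $U$ of maximum degree at most $D$, one can construct in time $\exp\big(O(r+\log^2|U|/r)\big)$ a list $X$ of Euclidean points, all with first coordinate zero, such that:

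(a) if the graph is $(\eta,t)$-separated, there is a Borel set $E$ for which both $\{x\in X:\mathbb Q_x(E)\le e^{-rt/200}\}$ and $\{x\in X:\mathbb Q_x(E^c)\le e^{-rt/200}\}$ have measure at least $\frac12-\eta$;

(b) if the graph is $\eta$-concentrated, then for every Borel set $E$, one of $\{x\in X:\mathbb Q_x(E)<e^{-r}\}$ and $\{x\in X:\mathbb Q_x(E^c)<e^{-r}\}$ has measure less than $3\eta$.

To prove Theorem 2, we place $X$ in both training samples and pad them with easily classified points. In case (a), a detector divides the unavoidable error on $X$ evenly between the hypotheses. In case (b), one hypothesis bears almost all of it. The adversary can spend its whole budget on $X$, so the padding makes the argument work at every positive radius.

## V. Concluding Remarks

The non-convexity of the $0$-$1$ loss does not by itself make Sinkhorn robust testing hard, since every weighted average of the two errors can be minimized efficiently. The difficulty lies in balancing the errors with one deterministic detector. Under the stated assumptions, this costs exactly a factor of $2$.

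Several questions remain. The polynomial in Theorem 1 has high degree, and we have not studied the algorithm numerically. The reduction at a fixed radius is quasi-polynomial, and we do not know whether it can be made polynomial. Finally, the hard instances are high-dimensional, so better ratios may be possible in fixed dimension.

## Appendix A. Proofs of Technical Results

Besides Chernoff bounds, we use three standard facts about a product of $L$ probability spaces [25].

- **Efron–Stein.** The variance of a function is at most the sum of its expected variances in the single coordinates.
- **Superadditivity.** Relative entropy with respect to a product measure is at least the sum of the relative entropies of the marginals.
- **Concentration.** Two sets of measure at least $\eta$ contain points that differ in at most $\sqrt{2L\log(1/\eta)}$ coordinates. This follows by applying both tails of the bounded differences inequality to the Hamming distance from one of the sets.

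**Proof of Proposition 2.** If $Y$ is Bernoulli$(q)$, then $\psi_\lambda(q)=\log\|e^Y\|_{1/\lambda}$. Hence $\psi_\lambda(q)$ lies in $[0,1]$ and is nonincreasing in $\lambda$.

If $\lambda r_k\le1$, rounding $\lambda$ up to the grid raises the objective of (3) by at most $1/K$. If $\lambda r_k>1$, that objective exceeds $1$, while its value at the first grid point is at most $1+1/K$. Restricting (3) to the grid therefore costs at most $1/K$.

Comparing slopes shows that $\tilde\psi_k(q)=\sum_lw_l^k\min\{1,q/\theta_l^k\}$ is the linear interpolant of $\psi_{\lambda_k}$ at the points $\theta_l^k$. Thus $\psi_{\lambda_k}-1/K\le\tilde\psi_k\le\psi_{\lambda_k}$. For a detector $T$, put $E_1=\{T<0\}$, $E_2=E_1^c$, and
$$F_\lambda(T)=\sum_kp_k\Big[\lambda_kr_k+\frac1n\sum_i\tilde\psi_k\big(\mathbb Q_{x_i^k}(E_k)\big)\Big].$$
We have shown that $\mathcal R_p(T)\le F_\lambda(T)+1/K$ for each $\lambda$, and that $\min_\lambda F_\lambda(T)\le\mathcal R_p(T)+1/K$. Moreover,
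$$F_\lambda(T)-\sum_kp_k\lambda_kr_k=\sum_k\sum_{a\in\mathcal A_k}\min\Big\{c_a,\int_{E_k}g_a\Big\}=\min_S\Big\{\sum_{a\notin S}c_a+\int_{E_1}g_S^1+\int_{E_2}g_S^2\Big\}.$$
The last two integrals sum to at least $\int\min\{g_S^1,g_S^2\}$, with equality for $T=T_{\lambda,S}$. So $F_\lambda(T)\ge\min_SJ_\lambda(S)$ and $F_\lambda(T_{\lambda,S})\le J_\lambda(S)$. Both claims follow. ∎

**Proof of Theorem 1.** Let $h_S=\min\{g_S^1,g_S^2\}$ and $I_S=\int h_S$. Define $\widehat J_\lambda(S)$ by replacing $I_S$ in (4) with $\frac1m\sum_jh_S(z_j)/\pi(z_j)$. Once $S$ is fixed, placing $z_j$ on the cheaper side of the cut costs $h_S(z_j)/(m\pi(z_j))$. Algorithm 1 therefore minimizes $\widehat J_\lambda(S)$ exactly.

For $a\in S\cap\mathcal A_1$ and $b\in S\cap\mathcal A_2$, we have $Z_{ab}\le I_S$. The minimum is subadditive in each nonnegative argument, so
$$h_S\le\sum_{a\in S\cap\mathcal A_1,\ b\in S\cap\mathcal A_2}\min\{g_a,g_b\}\le(nK)^2I_S\,\pi.$$
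If $I_S=0$, the estimate is exact. Otherwise $h_S/(\pi I_S)$ has mean $1$ under $\pi$ and lies in $[0,(nK)^2]$. By Chernoff's bound, the relative error exceeds $1/K$ with probability at most $2e^{-m/(3n^2K^4)}$.

There are $K^24^{nK}$ pairs $(\lambda,S)$. With probability at least $1-\alpha$, all of them satisfy $|\widehat J_\lambda(S)-J_\lambda(S)|\le J_\lambda(S)/K$. Since $\vartheta_p^*\le\frac12$ and $K\ge4$, Proposition 2 then gives
$$\mathcal R_p(T)\le\frac{K+1}{K-1}\Big(\vartheta_p^*+\frac1K\Big)+\frac1K\le\vartheta_p^*+\frac4K.$$

Finally, $\{g_a\le g_b\}$ is a half-space, the empty set or the whole space. Hence $Z_{ab}$ is explicit in terms of $\bar\Phi$. The density $\min\{g_a,g_b\}/Z_{ab}$ is a mixture of at most two Gaussians restricted to such sets, and it can be sampled in $O(d)$ operations. Each of the $K^2$ minimum cuts takes $O((m+nK)^3)$ operations. ∎

We prepare for Proposition 3 with a construction and a lemma. Let $h\ge2$ be an integer and let $\zeta\in(0,1)$. Put $R=\lceil\sqrt h/\delta\rceil$, so that $\sqrt h\le R\delta\le2\sqrt h$. A *particle* is a pair $(v,l)\in\Xi=V\times\mathbb Z_h$, and $l$ is its *level*. The following three Markov kernels preserve the uniform measure $\nu$ on $\Xi$.

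- $\mathsf K$ adds a fair bit to the level. If the old level was $0$, it also redraws $v$ uniformly.
- $\mathsf G$ moves $v$ according to $G$ and keeps the level.
- $\mathsf Z$ redraws the particle from $\nu$ with probability $\zeta$.

Let $\omega$ be uniform on $U=\Xi^R$. Obtain $\omega'$ by applying $\mathsf K,\mathsf G,\mathsf Z$, in this order, to each particle independently, and then permuting the particles uniformly at random. Then $\omega'$ is also uniform.

**Lemma 1.** For all $h\ge2$ and $\eta\in(0,\frac12)$, there is $\gamma=\gamma(h,\eta)>0$ with the following property. For every $\zeta$ there is $\xi_0=\xi_0(h,\eta,\zeta)>0$ such that, in the No case with $\xi\le\xi_0$, all $A,B\subseteq U$ of measure at least $\eta$ satisfy
$$\Pr[\omega\in B,\ \omega'\in A]\ge\gamma\eta/2.$$

**Proof.** Choose $\gamma<\eta/4$ so small that
$$(\eta/2)^2\log^2\frac{\eta}{4\gamma}>72h^2\log\frac1\gamma+1.\tag{5}$$
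Let $F:U\to[\gamma,1]$ be the average of $\gamma+(1-\gamma)\mathbf 1_A$ over all permutations of the particles. Kernels act on functions by conditional expectation. Define
$$g(\omega)=\big((\mathsf{KGZ})^{\otimes R}F\big)(\omega)=\gamma+(1-\gamma)\Pr[\omega'\in A\mid\omega].$$
Fix $i$ and the other particles $\omega_{-i}$. Apply $\mathsf{KGZ}$ to every coordinate of $F$ except the $i$th, and evaluate those coordinates at $\omega_{-i}$. This leaves a function $\phi_i:\Xi\to[\gamma,1]$. Put $\chi_i=\mathsf{GZ}\phi_i$, so that $g(\omega)=\mathsf K\chi_i(\omega_i)$. A bar denotes the mean under $\nu$.

*(i) Each particle has small variance.* Condition on the set $I$ of other particles redrawn by $\mathsf Z$, and on the final values of the particles outside $I\cup\{i\}$. Then $F$ is a symmetric function of $|I|+1$ independent $\nu$-distributed variables, with variance at most $1$.

Its centered projections onto the single variables are orthogonal and have equal norms. Each thus has variance at most $1/(|I|+1)$. Since variance is convex and $|I|\sim\mathrm{Bin}(R-1,\zeta)$,
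$$\mathrm{Var}_\nu(\phi_i)\le\mathbb E\frac1{|I|+1}\le\frac1{\zeta R}\le\frac\delta\zeta.$$

*(ii) Expansion removes large deviations.* Fix a level, and let $\varphi:V\to[-1,1]$ be the restriction of $\mathsf Z\phi_i-\bar\chi_i$ to it. Then $\mathbb E_v\varphi^2\le h\delta/\zeta$, and $\chi_i-\bar\chi_i=G\varphi$ on this level. Put
$$S_1=\{|G\varphi|>\gamma/2\},\qquad S_2=\{|\varphi|>\gamma/4\},\qquad m_0=\lceil16h/(\zeta\gamma^2)\rceil.$$
As $G$ contracts $L^2$, both sets have measure at most $m_0\delta$. Each is covered by $3m_0$ sets of measure at most $\delta/2$. Any two of these lie in a common set of measure exactly $\delta$. The No case therefore gives
$$\Pr[v\in S_1,\ v'\in S_2]\le9m_0^2\xi\delta.$$
Every $v\in S_1$ has $G(v,S_2)\ge\gamma/4$, so $S_1$ has measure at most $36m_0^2\xi\delta/\gamma$.

Write $b(\chi)=\nu\{|\chi-\bar\chi|>\gamma/2\}$. Averaging over levels and summing over $i$ gives, for every $\omega$,
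$$\sum_ib(\chi_i)\le72\sqrt h\,m_0^2\,\xi/\gamma.\tag{6}$$

*(iii) An entropy bound.* For $\chi:\Xi\to[\gamma,1]$, define the function
$$\mathcal E\chi=\frac{\mathsf K(\chi\log\chi)}{\mathsf K\chi}-\log\mathsf K\chi.$$
Its value at $x$ is the relative entropy of the $\chi$-tilt of $\mathsf K(x,\cdot)$ with respect to $\mathsf K(x,\cdot)$.

For fixed $\omega$, tilt $\bigotimes_i\mathsf K(\omega_i,\cdot)$ by the density $(\mathsf{GZ})^{\otimes R}F/g(\omega)$, which is at most $1/\gamma$. The $i$th marginal of the result is the $\chi_i$-tilt of $\mathsf K(\omega_i,\cdot)$. By superadditivity,
$$\sum_i\mathcal E\chi_i(\omega_i)\le\log(1/\gamma).\tag{7}$$

*(iv) An inequality for one particle.* We claim that every $\chi:\Xi\to[\gamma,1]$ satisfies
$$\mathrm{Var}_\nu(\log\mathsf K\chi)\le72h^2\,\mathbb E_\nu[\mathcal E\chi]+C(h,\gamma)\,b(\chi).\tag{8}$$
For $l\ne0$, the variance of $\chi$ under $\mathsf K((v,l),\cdot)$ is $\frac14(\chi(v,l)-\chi(v,l+1))^2$. For $l=0$, it is at least $\frac12\mathrm{Var}_v\,\chi(v,0)$.

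Write $\chi(v,l)-\mathbb E_v\chi(v,0)$ as the sum of the increments from level $l$ up to level $h\equiv0$, plus $\chi(v,0)-\mathbb E_v\chi(v,0)$. No increments are needed when $l=0$, and there are at most $h$ terms in all. Cauchy–Schwarz yields
$$\mathrm{Var}_\nu(\chi)\le4h^2\,\mathbb E_{x\sim\nu}\mathrm{Var}_{\mathsf K(x,\cdot)}(\chi).\tag{9}$$

Suppose first that $\chi$ takes values in $[c/2,3c/2]$ for some $c>0$. On this interval, $\log y$ is $(2/c)$-Lipschitz and $(y\log y)''\ge2/(3c)$. Hence
$$\mathrm{Var}_\nu(\log\mathsf K\chi)\le\frac4{c^2}\mathrm{Var}_\nu(\chi),\qquad\mathcal E\chi(x)\ge\frac2{9c^2}\mathrm{Var}_{\mathsf K(x,\cdot)}(\chi).$$
With (9), this proves (8) without its last term.

In general, clip $\chi$ to $[\bar\chi/2,3\bar\chi/2]$. The result still takes values in $[\gamma,1]$, and it is within $b(\chi)$ of $\chi$ in $L^1(\nu)$. The kernel $\mathsf K$ contracts $L^1(\nu)$, and $\log y$, $y\log y$ and $1/y$ are bounded and Lipschitz on $[\gamma,1]$. So clipping changes $\mathrm{Var}_\nu(\log\mathsf K\chi)$ and $\mathbb E_\nu[\mathcal E\chi]$ by $O_\gamma(b(\chi))$. This proves (8).

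*(v) Conclusion.* Choose $\xi_0$ so that $C(h,\gamma)$ times the right side of (6) is at most $1$. Efron–Stein and (6)–(8) give
$$\mathrm{Var}(\log g)\le72h^2\log(1/\gamma)+1.$$
Since $\mathbb Eg\ge\eta$ and $g\le1$, we have $\Pr[g\ge\eta/2]\ge\eta/2$. If also $\Pr[g\le2\gamma]\ge\eta/2$, then $\mathrm{Var}(\log g)$ would be at least the left side of (5), a contradiction. Hence $g>2\gamma$ on a subset of $B$ of measure at least $\eta/2$. On that subset, $\Pr[\omega'\in A\mid\omega]\ge\gamma$. ∎

**Proof of Proposition 3.** Choose the constants in the following order. None of them depends on $\delta$.

1. Let $h=\lceil(8(t+1)/\eta)^2\rceil$. Take $\gamma$ from Lemma 1 and put $\gamma_1=\gamma\eta/2$.
2. Let $D_0=\lceil40/\gamma_1\rceil$ and $D=\lceil160D_0/\gamma_1\rceil$.
3. Take $\zeta>0$ with $160\sqrt h\,\zeta D_0(D+1)^t\le\eta/2$, and then take $0<\xi\le\min\{\zeta,\xi_0\}$.

Draw $D_0|U|$ independent copies of $(\omega,\omega')$. Discard each pair containing a vertex that occurs more than $D$ times as an endpoint. The remaining pairs, without loops and repetitions, are the edges of the graph. This takes polynomial time, since $|U|=(h|V|)^R$ and $R$ is constant.

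*No case.* Fix $A,B$ of measure at least $\eta$. By Lemma 1 and Chernoff's bound, at least a fraction $\gamma_1/2$ of the drawn pairs lie in $B\times A$, except with probability $e^{-\gamma_1D_0|U|/8}\le e^{-5|U|}$. There are at most $4^{|U|}$ choices of $A,B$, so this holds for all of them with probability at least $0.9$.

Each endpoint of a given pair occurs at most $2D_0+2$ times in expectation. The pair is thus discarded with probability at most $8D_0/D\le\gamma_1/20$. With probability at least $0.9$, less than a fraction $\gamma_1/2$ of the pairs is discarded. When both events occur, the graph is $\eta$-concentrated.

*Yes case.* Let $S$ be the non-expanding set, and let $|l|$ be the cyclic distance from $l$ to $0$. For $\omega=((v_i,l_i))_{i\in[R]}$, define
$$f(\omega)=\max_i|l_i|\,\mathbf 1_S(v_i).$$
For $j\ge1$, we have $\Pr[f=j]\le2R\delta/h\le4/\sqrt h$. Also $\Pr[f=0]\le e^{-R\delta/2}\le4/\sqrt h$. If $f_0$ is an integer median of $f$, then $A=\{f\le f_0\}$ and $B=\{f>f_0+t\}$ both have measure at least $\frac12-\frac\eta2$.

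Call a pair *bad* if $|f(\omega)-f(\omega')|>1$. The kernel $\mathsf K$ changes $|l|\mathbf 1_S(v)$ by at most $1$. So in a bad pair, some particle enters or leaves $S$ under $\mathsf G$, or is redrawn from or into $S$ under $\mathsf Z$. This has probability at most $2R\delta(\xi+\zeta)\le8\sqrt h\,\zeta$.

With probability at least $0.9$, there are at most $80\sqrt h\,\zeta D_0|U|$ bad pairs. The vertices within distance $t$ of their endpoints then have measure at most $\eta/2$. Remove these vertices from $A$. A path of length at most $t$ starting in the remainder uses no bad edge, so it cannot reach $B$. ∎

**Proof of Proposition 4.** Greedily color the edges so that the edges of any simple path of length $t+1$ receive distinct colors. A number $\kappa>t$ of colors depending only on $D$ and $t$ suffices.

Let $\mathcal I$ be the family of $t$-element subsets of $[\kappa]$. For $I\in\mathcal I$, the subgraph of edges with colors in $I$ has no simple path of length $t+1$. Its components thus have diameter at most $t$. Identify $U$ with $\mathbb Z_{|U|}$, and let $s_I(u)$ be the least vertex in the component of $u$.

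Take $\Sigma=\mathbb Z_{|U|}^{\mathcal I}$, write words as $y=(y_{c,I})_{c\in[\kappa],I\in\mathcal I}$, and set
$$C_u=\Big\{y\in\Sigma^\kappa:\ \sum_{c\notin I}y_{c,I}=s_I(u)\ \text{ for all }I\in\mathcal I\Big\}.$$
These sets are cosets of one subgroup of $\Sigma^\kappa$, a group of polynomial size.

If $uu'$ is an edge of color $c$, then $s_I(u)=s_I(u')$ whenever $c\in I$. Adding $(s_I(u')-s_I(u))_I$ to the symbol in position $c$ therefore maps $C_u$ bijectively onto $C_{u'}$. This proves (a).

If $y\in C_u$ and $y'\in C_{u'}$ differ in at most $t$ positions, they agree outside some $I\in\mathcal I$. Then $s_I(u)=s_I(u')$, so $u$ and $u'$ are within distance $t$. This proves (b). ∎

**Proof of Proposition 5.** Take $\kappa$, $\Sigma$ and $C_u$ from Proposition 4. Set
$$L=\lceil2\kappa^2\log(1/\eta)\rceil,\qquad\ell=\kappa L,\qquad\tau_0=\sqrt{r/(8L)}.$$
Let $M$ be the least integer for which
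$$b:=\sqrt{2\log M}\ge\max\{\tau_0+1,\ 2\log|\Sigma|/\tau_0\}.$$
Let $\mu=b+\tau$, with any $\tau\in[\tau_0,\tau_0+1]$. This freedom lets us make the coordinates rational, also after any fixed rescaling. Below, "for large $r$" refers to a threshold depending only on $\eta,t,D$. For large $r$,
$$7\tau^2L\le r\le8\tau^2L,\qquad b\ge\tau,\qquad b\tau\ge2\log|\Sigma|.\tag{10}$$

The ambient space has a first coordinate $z_0$ and further coordinates indexed by $[\ell]\times\Sigma\times[M]$. The list $X$ contains one point
$$x(u,y,j)=\mu\sum_{i\in[\ell]}\mathbf e_{(i,y_i,j_i)}$$
for each $u\in U$, $y\in C_u^L\subseteq\Sigma^\ell$ and $j\in[M]^\ell$. The points over a vertex $u$ form a *fiber*, which we identify with $(C_u\times[M]^\kappa)^L$. All fibers have the same size. Both $\log M$ and $\log|U|$ are $O(r+\log^2|U|/r)$, which gives the running time.

*Part (a).* Decode an observation $z$ position by position. If exactly one coordinate $z_{(i,\sigma,j')}$ of position $i$ exceeds $b+\tau/2$, output $\sigma$. Otherwise output a fixed symbol. Under $\mathbb Q_{x(u,y,j)}$ the positions are independent. By (10), each is decoded wrongly with probability at most
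$$\bar\Phi(\tau/2)+|\Sigma|M\,\bar\Phi(b+\tau/2)\le\tfrac12e^{-\tau^2/8}\big(1+|\Sigma|e^{-b\tau/2}\big)\le e^{-\tau^2/8}.$$

Let $A,B$ be the separated vertex sets. Words over $A$ and words over $B$ differ in more than $tL$ positions. Let $E$ be the event that the decoded word is within Hamming distance $tL/2$ of some word over $B$.

For a point over $A$, the event $E$ requires more than $tL/2$ decoding errors. For a point over $B$, so does $E^c$. For large $r$, the probability of that many errors is at most
$$2^\ell e^{-\tau^2tL/16}\le2^\ell e^{-rt/128}\le e^{-rt/200}.$$

*Part (b).* Suppose that $X_1=\{x:\mathbb Q_x(E)<e^{-r}\}$ and $X_2=\{x:\mathbb Q_x(E^c)<e^{-r}\}$ both have measure at least $3\eta$.

We first find two nearby points at which these sets are dense. For $I\subseteq[\ell]$, the *$I$-cell* of $x(u,y,j)$ consists of the points $x(u,y,j')$ with $j'=j$ outside $I$. For each $I$, the $I$-cells partition $X$. Let $\beta=2^{-\ell}\eta$. Let $X_k'$ be the set of $x\in X_k$ such that $X_k$ has density at least $\beta$ in the $I$-cell of $x$ for every $I$.

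Each $I$ excludes measure at most $\beta$, so $X_k'$ has measure at least $2\eta$. Hence the vertices in whose fiber $X_k'$ has density at least $\eta$ form a set of measure at least $\eta$. The graph is $\eta$-concentrated, so there are equal or adjacent vertices $u_1,u_2$ such that $X_k'$ has density at least $\eta$ over $u_k$.

Apply the bijection of Proposition 4(a) in each of the $L$ factors. This maps the fiber over $u_1$ onto the fiber over $u_2$ and changes at most $L$ positions. In the latter fiber, apply concentration to the image of $X_1'$ and to $X_2'$. It gives points differing in at most $\kappa\sqrt{2L\log(1/\eta)}\le L$ positions. We obtain points $x(u_k,y^k,j^k)\in X_k'$, $k=1,2$, and a set $I$ with $|I|\le2L$, such that $(y_i^1,j_i^1)=(y_i^2,j_i^2)$ for all $i\notin I$.

We now erase the positions in $I$. Let $\mathcal J_k\subseteq[M]^I$ index the points of $X_k$ in the $I$-cell of $x(u_k,y^k,j^k)$, so that $|\mathcal J_k|\ge\beta M^{|I|}$. Let $\mathbb M_k$ be the average of $\mathbb Q_x$ over these points. By the definition of $X_k$,
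$$\mathbb M_1(E)+\mathbb M_2(E^c)<2e^{-r}.\tag{11}$$

Let $\mathbb M_0$ be the Gaussian law with identity covariance and mean $\mu\sum_{i\notin I}\mathbf e_{(i,y_i^1,j_i^1)}$. Put $p_0=\bar\Phi(2\tau)$, which is at least $e^{-2\tau^2}/(12\tau)$ for $\tau\ge1$. Define
$$\Lambda(v)=p_0^{-1}e^{\mu v-\mu^2/2}\,\mathbf 1\{v\le b-\tau\},\qquad Y_k(z)=\frac1{|\mathcal J_k|}\sum_{j\in\mathcal J_k}\prod_{i\in I}\Lambda\big(z_{(i,y_i^k,j_i)}\big).$$
Dropping the indicators shows that $\mathrm d\mathbb M_k/\mathrm d\mathbb M_0\ge p_0^{|I|}Y_k$.

For a standard normal argument, $\mathbb E\Lambda=1$. Using $b\ge\tau$ and $e^{b^2/2}=M$, we also have
$$\mathbb E\Lambda^2\le\sup\Lambda=p_0^{-1}e^{(b-\tau)^2/2-2\tau^2}\le12\tau e^{-\tau^2/2}M.$$
Under $\mathbb M_0$, the variable $Y_k$ has mean $1$. Its summands indexed by $j$ and $j'$ have covariance $(\mathbb E\Lambda^2)^{\#\{i\in I:\,j_i=j_i'\}}-1$, which is nonnegative. Extending the sum of covariances to all $j,j'\in[M]^I$ gives, for large $r$,
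$$\mathrm{Var}(Y_k)\le\beta^{-2}\Big[\big(1+12\tau e^{-\tau^2/2}\big)^{2L}-1\Big]\le\frac1{16}.$$
Hence $\mathbb E\min\{Y_1,Y_2\}\ge1-\mathbb E|Y_1-1|-\mathbb E|Y_2-1|\ge\frac12$. For large $r$ we have $p_0\ge e^{-3\tau^2}$, so by (10),
$$\mathbb M_1(E)+\mathbb M_2(E^c)\ge p_0^{|I|}\,\mathbb E\min\{Y_1,Y_2\}\ge\tfrac12e^{-6\tau^2L}\ge\tfrac12e^{-6r/7}.$$
This contradicts (11) for large $r$. ∎

**Proof of Theorem 2.** Rescaling space by $\sqrt\varepsilon$ reduces the problem to $\varepsilon=1$, with entropy budget $r_*=\bar\rho/\varepsilon$. Let $\eta_0=\eta/14$, and choose an integer $t\ge200(1+2/r_*)/\eta_0$. Apply Proposition 3 with $(\eta_0,t)$, and let $r_0$ be the resulting threshold in Proposition 5. Choose an integer $W\ge1$ with $r:=Wr_*\ge r_0$, and construct $X$ for this $r$. Since $r$ is constant, the running time is $N^{O(\log N)}$.

Fix $\Delta\ge\sqrt{rt}$. The training sample of $H_k$ consists of $X$ and $(W-1)|X|$ copies of the point $(-1)^{k+1}\Delta\mathbf e_0$. Thus $X$ makes up a fraction $1/W$ of each sample. Assume that the conclusion of Proposition 3 holds, which has probability at least $2/3$.

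*No case.* Let $T$ be any detector and let $E=\{T<0\}$. By Proposition 5(b) and symmetry, we may assume that $\mathbb Q_x(E)\ge e^{-r}$ for at least a fraction $1-3\eta_0$ of $X$.

Send each such point to $\mathbb Q_x(\cdot\mid E)$, whose relative entropy with respect to $\mathbb Q_x$ is at most $r$. Send every other sample $x$ to $\mathbb Q_x$. The average relative entropy is at most $r/W=r_*$, so the resulting law lies in $\mathcal P_1$. It follows that
$$\vartheta^*\ge(1-3\eta_0)/W.$$

*Yes case.* Take $E$ from Proposition 5(a) and put $q=e^{-rt/200}$. Let $T$ reject $H_1$ exactly on
$$\big(E\cup\{z_0<-\Delta/2\}\big)\setminus\{z_0>\Delta/2\}.$$
We have $\bar\Phi(\Delta/2)\le q$. So under either hypothesis, all but a fraction $(\frac12+\eta_0)/W$ of the samples $x$ have error probability at most $2q$ under $\mathbb Q_x$.

Apply (3) with $\lambda=200/(rt)$. Then $e^{1/\lambda}=1/q$, so $\psi_\lambda(2q)\le\lambda\log3\le2\lambda$. By the choice of $t$,
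$$e_k(T)\le\frac{\frac12+\eta_0}{W}+\lambda(r_*+2)\le\frac{\frac12+2\eta_0}{W}=:s.$$
The ratio of the two bounds is $2(1-3\eta_0)/(1+4\eta_0)\ge2-14\eta_0=2-\eta$.

For the second statement, take $t=\lceil600/\eta_0\rceil$, $W=1$ and $r=r_*=\lceil\max\{1,r_0,\log N\}\rceil$. The construction then takes polynomial time. The same two bounds read $\vartheta^*\le\frac12+2\eta_0$ and $\vartheta^*\ge1-3\eta_0$. ∎

**Proof of Corollary 2.** Apply Theorem 2 with a gap ratio $C'\in(C,2)$, take $\delta$ from Assumption 2, and let $\eta=(C'-C)s/2$. A number in $[\vartheta^*,C\vartheta^*+\eta]$ is at most $C's-\eta$ in the Yes case and at least $C's$ in the No case. Computing it would decide an NP-hard problem in randomized time $N^{O(\log N)}$. Repetition reduces the error probabilities as needed.

A detector with risk at most $C\vartheta^*+\eta$ separates the two cases in the same way, provided its risk can be estimated to within $\eta/3$. To do so, restrict (3) to a sufficiently fine constant-size grid, as in the proof of Proposition 2. Since the hyper-parameters are fixed, the functions $\psi_\lambda$ on this grid have bounded Lipschitz constants. It therefore suffices to estimate each $\mathbb Q_{x_i^k}\{T<0\}$ to constant accuracy by sampling.

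The last statement follows in the same way from the polynomial-time version of Theorem 2. ∎
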